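\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks]{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\E}{\mathbb E}
\newcommand{\Z}{\mathbb Z}
\newcommand{\MI}{\mathrm I}
\newcommand{\hel}{\mathsf h^2}
\newcommand{\cC}{\mathcal C}
\newcommand{\cX}{\mathcal X}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\op}{op}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\Ent}{Ent}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{result}[theorem]{Result}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Near-optimal lower bounds for learning low-temperature\\ Gibbs states with Pauli measurements}
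\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bluhm, Caro, Escudero Guti\'errez, Oufkir and Rouz\'e showed that random Pauli measurements on $\widetilde O(n^{2k}\beta^2/\eps^4)$ copies suffice to learn or certify, in trace norm, the Gibbs state of an $n$-qubit $k$-local Hamiltonian with bounded coefficients. We study how far this bound can be lowered. For constant $k$, sufficiently small $\eps$, and $n,\beta$ at least a fixed power of $\log(n\beta/\eps)$, we prove the following.

\textbf{Learning with Pauli measurements.} For every $k\ge2$, learning requires $\widetilde\Omega(n^{2k}\beta^2/\eps^4)$ copies, even if the Pauli bases are chosen adaptively. Their algorithm is therefore optimal in its measurement model in all three parameters at once, up to logarithmic factors.

\textbf{Certification with Pauli measurements.} For every $k\ge2$, there are two Gibbs states at distance at least $\eps$ that take $\widetilde\Omega(n^{2k-2}\beta^2/\eps^4)$ copies to tell apart.

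\textbf{Arbitrary single-qubit measurements.} For $k\ge4$, the factor $\beta^2/\eps^4$ remains necessary for both tasks, up to logarithms, under all adaptive single-qubit measurements.

These bounds come from a classical result. In the same range of parameters, erasing each spin with constant probability raises the cost of learning an Ising model from $O(n^2/\eps^2)$ to $\widetilde\Theta(n^4\beta^2/\eps^4)$ samples.
\end{abstract}

\section{Introduction}

Recovering the coefficients of a local Hamiltonian from its Gibbs state takes a number of copies exponential in the inverse temperature $\beta$ \cite{HKT22}. Bluhm, Caro, Escudero Guti\'errez, Oufkir and Rouz\'e \cite{BCE25} showed that recovering the state is much cheaper. Their algorithms measure each qubit in a random Pauli basis and form classical shadows \cite{HKP20}. For constant $k$ and $\beta\ge1$, they learn or certify the Gibbs state of a $k$-local Hamiltonian on $n$ qubits, to error $\eps$ in trace norm, from
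\begin{equation}\label{eq:upper}
O\big(n^{2k}\beta^2\log n/\eps^4\big)
\end{equation}
copies. Both \cite{BCE25} and its extended version \cite{BCE26} ask for the optimal sample complexity of certification, and neither has a matching lower bound for either task.

There are good reasons to expect \eqref{eq:upper} to be loose. The model has only $O(n^k)$ parameters, which suggests a cost of about $n^k/\eps^2$. Classical Ising models can indeed be learned from $O(n^2/\eps^2)$ samples at any temperature \cite{DMR20}. Moreover, the proof of \eqref{eq:upper} passes through Pinsker's inequality, adds up the errors of all $O(n^k)$ terms in the worst way, and ignores all correlations among more than $k$ outcomes.

We show that, for learning at low temperature, these steps together lose only logarithmic factors. No choice of Pauli bases and no post-processing does better.

\subsection{Results and Technical Overview}

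We work with the class $\mathcal H_{n,k}$ of Hamiltonians $H=\sum_{|P|\le k}h_PP$ with $|h_P|\le1$, where $P$ ranges over Pauli strings and $|P|$ is the weight of $P$. As in \cite{BCE25}, no geometry or degree bound is imposed. In this introduction $k$ is a constant, $\eps$ is below a small constant, and
\begin{equation}\label{eq:regime}
\min\{n,\beta\}\ge\lambda^{C},\qquad\text{where }\lambda=\ln(n\beta/\eps),
\end{equation}
for a large constant $C$. This covers the case in which $\beta$ and $1/\eps$ are arbitrary fixed positive powers of a large $n$. Some condition on $n$ is unavoidable, since full Pauli tomography costs $2^{O(n)}/\eps^2$ copies at every temperature.

\subsubsection{Learning with Pauli measurements}

Our main result matches \eqref{eq:upper}. Its formal version is Theorem~\ref{thm:pauli}.

\begin{result}\label{res:learning}
Let $k\ge2$ and assume \eqref{eq:regime}. Any algorithm that $\eps$-learns the Gibbs states of $\mathcal H_{n,k}$ from adaptively chosen single-qubit Pauli measurements needs $\widetilde\Omega(n^{2k}\beta^2/\eps^4)$ copies.
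\end{result}

For Ising Hamiltonians ($k=2$) the complexity is thus $\widetilde\Theta(n^4\beta^2/\eps^4)$. For $k\ge3$, the condition on $\beta$ can be relaxed to $\beta\ge1$. The same bound holds for arbitrary joint measurements on all copies if every qubit first suffers depolarizing noise of constant rate. Some restriction on the measurements is needed: quantum hypothesis selection \cite{BO21}, applied to the covering net of \cite{BCE25}, has only polylogarithmic dependence on $\beta$.

The closest earlier lower bound is the $\Omega(n^2/\eps^2)$ bound of Devroye, Mehrabian and Reddad for classical Ising models \cite{DMR20}. The exponential bound of \cite{HKT22} concerns the coefficients and does not apply to learning the state. Lower bounds for Pauli measurements such as \cite{ADLY26} use unstructured states and scale as $1/\eps^2$. We are not aware of an earlier lower bound for learning these Gibbs states in trace norm that grows polynomially in $\beta$.

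Our hard states are classical in the eigenbasis of $(X+Y+Z)/\sqrt3$. Each of the three Pauli measurements then returns a noisy copy of the underlying spin, and the problem reduces to the following one (see Theorem~\ref{thm:classical} and Remark~\ref{rem:classical}).

\begin{result}\label{res:classical}
Assume \eqref{eq:regime}, and let each spin of each sample be erased independently with a constant probability $q\in(0,1)$. Learning a classical Ising model with couplings and fields in $[-1,1]$, to error $\eps$ in total variation, has sample complexity $\widetilde\Theta(n^4\beta^2/\eps^4)$.
\end{result}

This noise model was studied by Goel, Kane and Klivans \cite{GKK19}. They recover the couplings at a cost exponential in the total interaction strength at a site.

The proof starts from the family used in \cite{DMR20}. Take $g\approx n$ uniform signs $b_1,\dots,b_g$ and tilt their law by
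\begin{equation}\label{eq:tilt}
\exp\Big(\frac{\eps}{g}\sum_{a<a'}\theta_{aa'}b_ab_{a'}\Big),\qquad\theta_{aa'}\in\{\pm1\}.
\end{equation}
This gives $e^{\Omega(g^2)}$ distributions at mutual distance $\Omega(\eps)$. We hide the signs $b_a$ in the ground space of an Ising model. Suppose that an erased sample carries information $\tau$ about each sign. Since \eqref{eq:tilt} is even, the sample carries information about $\eps^2\tau^2$ on $\theta$, and learning takes $g^2/(\eps^2\tau^2)$ samples. We therefore aim for $\tau\approx\eps/(\beta n)$.

The obstacle is that the Hamiltonian must be quadratic, so we need each $b_a$ to be a \emph{linear} function of the spins. Hiding $b_a$ in a long parity would violate this. Instead, we write $b_a$ as a sum of $d$ random integers in $[-R,R]$. Any $d-2$ of them carry information $\widetilde O(1/R^2)$ about $b_a$. The ground space must also enforce that the sum is $\pm1$, without exposing the sign. We do this with a small circuit on secret shares, in the style of the private circuits of Ishai, Sahai and Wagner \cite{ISW03}. Embedding circuits in Markov random fields is a known route to computational hardness \cite{BMV08,MMS21,RV26}. Here it gives an unconditional bound.

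The tilt overpowers the constraints of the circuit once $R^2$ exceeds about $\beta\sqrt n/\eps$. So far we only have $\tau\approx\eps/(\beta\sqrt n)$, which would lose a factor $n$ in the final bound. To recover it, we store each wire of the circuit as a random signed sum of about $\sqrt n$ spins. Two spins share few wires, so the couplings stay bounded. At the same time, the erased spins add noise of variance about $\sqrt n$ to each wire, which reduces $\tau$ to the required value.

\subsubsection{Certification with Pauli measurements}

Any two members of the hard family are already difficult to distinguish. This is the second part of Theorem~\ref{thm:pauli}.

\begin{result}\label{res:certification}
Let $k\ge2$ and assume \eqref{eq:regime}. There are two Gibbs states of $\mathcal H_{n,k}$, at least $\eps$ apart in trace norm, that adaptive Pauli measurements need $\widetilde\Omega(n^{2k-2}\beta^2/\eps^4)$ copies to distinguish.
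\end{result}

For Pauli measurements, this settles the exponents of $\beta$ and $\eps$ in the certification question of \cite{BCE25,BCE26}. It leaves a gap of $n^2$, for every $k$.

\subsubsection{Arbitrary single-qubit measurements}

The states behind Results~\ref{res:learning} and~\ref{res:certification} become easy in a rotated product basis. By storing each spin in a pair of qubits, using the Werner states familiar from data hiding \cite{EW02}, we obtain states that are hard in every product basis (see Theorem~\ref{thm:separable}).

\begin{result}\label{res:separable}
Let $k\ge4$ and assume \eqref{eq:regime}. With arbitrary adaptive single-qubit measurements, learning requires $\widetilde\Omega(n^{2k-4}\beta^2/\eps^4)$ copies and certification requires $\widetilde\Omega(n^{2k-6}\beta^2/\eps^4)$ copies.
\end{result}

\subsection{Discussion and Outlook}

In the range \eqref{eq:regime}, a polynomial improvement of the learning bound \eqref{eq:upper} must use measurements other than Pauli measurements, and it cannot tolerate a constant rate of depolarizing noise. For $k\ge4$, lowering the exponent of $\beta$ or $1/\eps$ at polynomial cost in $n$ requires entangled measurements. The inequality between trace distance and local expectation values that underlies \cite{BCE25} is also tight up to logarithms (Corollary~\ref{cor:marginals}). The logarithmic factors in our bounds have large exponents, which we have not optimized.

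Three questions remain open.
\begin{enumerate}
\item Where between $2k-2$ and $2k$ is the exponent of $n$ for certification with Pauli measurements?
\item Is $\beta^2/\eps^4$ necessary for arbitrary single-qubit measurements when $k=2$ or $k=3$? Our encoding doubles the locality (see Remark~\ref{rem:limit}).
\item Do similar bounds hold on a lattice? Our Hamiltonians have dense interaction graphs.
\end{enumerate}

\section{Preliminaries}

We write $\rho_H(\beta)=e^{-\beta H}/\Tr[e^{-\beta H}]$ and ignore multiples of the identity in $H$. The trace, operator and Euclidean norms are $\norm{\cdot}_{\tr}$, $\norm{\cdot}_{\op}$ and $\norm{\cdot}$. Throughout, $\lambda=\ln(n\beta/\eps)$, and $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide powers of $\lambda$. Constants may depend on the locality $k$ and the noise rate $q$.

For distributions $P,Q$ on a finite set, let
\[
\norm{P-Q}_1=\sum|P-Q|,\qquad\hel(P,Q)=\sum(\sqrt P-\sqrt Q)^2,\qquad\chi^2(P\|Q)=\sum\frac{(P-Q)^2}{Q}.
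\]
Entropy $\Ent$ and mutual information $\MI$ are measured in nats.

\subsection{Access models}

An algorithm \emph{$\eps$-learns} if, for every $H\in\mathcal H_{n,k}$, it outputs with probability at least $2/3$ a description of a state within $\eps$ of $\rho_H(\beta)$ in trace norm. It \emph{distinguishes} two states if it identifies each with probability at least $2/3$. An algorithm that certifies a known Gibbs state to accuracy $\eps$ distinguishes it, in particular, from any other Gibbs state of the class at distance at least $\eps$.

We consider three ways to access $N$ copies. Classical computation is unlimited in all of them.
\begin{itemize}
\item \emph{Pauli measurements.} Each qubit of each copy is measured in the eigenbasis of $X$, $Y$ or $Z$. The order and the bases may be random and may depend on all earlier outcomes.
\item \emph{$q$-noisy measurements.} Each qubit of each copy is independently replaced by $I/2$ with probability $q$. An arbitrary joint measurement follows.
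\item \emph{Separable measurements.} The algorithm applies a POVM on all $Nn$ qubits whose elements are nonnegative combinations of tensor products of single-qubit projectors. This includes all adaptive sequences of single-qubit operations.
\end{itemize}
The algorithms of \cite{BCE25} use the copies only to estimate $\Tr[P\rho]$ for $|P|\le k$. Noise multiplies this number by the known constant $(1-q)^{|P|}$. Hence \eqref{eq:upper} holds in all three models.

\subsection{Information inequalities}

Relative entropy lies between $\frac12\norm{P-Q}_1^2$ and $\chi^2(P\|Q)$. In particular, for a uniform sign $b$ and any random variable $V$,
\begin{equation}\label{eq:sign}
\tfrac12\,\E\big[\E[b|V]^2\big]\le\MI(b;V)\le\E\big[\E[b|V]^2\big].
\end{equation}
We use Fano's inequality in the following form. If a uniform $\theta\in\Theta$ can be recovered with probability at least $0.6$ from $N$ independent samples of $P_\theta$, then for every distribution $P_0$,
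\begin{equation}\label{eq:fano}
N\max_{\theta\in\Theta}\chi^2(P_\theta\|P_0)\ge0.6\ln|\Theta|-\ln2.
\end{equation}

The next lemma compares noisy observations of all bits with exact observations of a few. It follows from results of Polyanskiy and Wu \cite{PW17}, and we include the short proof. Reductions of this kind are also standard in cryptography \cite{DDF14}.

\begin{lemma}\label{lem:probing}
Let $(b,c)$ be jointly distributed, with $c\in\{0,1\}^D$. Let $V_1,\dots,V_D$ be obtained by sending $c_1,\dots,c_D$ through independent channels, each with output laws satisfying $\hel(P_0,P_1)\le p\le1$. Let $T\subseteq[D]$ contain each index independently with probability $p$. Then $\MI(b;V_1,\dots,V_D)\le\E_T\,\MI(b;c_T)$.
\end{lemma}
\begin{proof}
Fix a channel $i$ and put $P_t=(1-t)P_0+tP_1$. By Cauchy--Schwarz, $(\sqrt{P_0}+\sqrt{P_1})^2\le P_t/(t(1-t))$, so
\[
-\frac{d^2}{dt^2}\Ent(P_t)=\sum\frac{(P_1-P_0)^2}{P_t}\le\frac{p}{t(1-t)}.
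\]
Thus $t\mapsto p\Ent(\mathrm{Bernoulli}(t))-\Ent(P_t)$ is concave. Let $U$ denote the outputs of the other channels. Jensen's inequality gives $\MI(b;V_i|U)\le p\,\MI(b;c_i|U)$, that is,
\[
\MI(b;U,V_i)\le(1-p)\,\MI(b;U)+p\,\MI(b;U,c_i).
\]
So the information does not decrease if channel $i$ is replaced by one that reveals $c_i$ with probability $p$ and otherwise reveals nothing. Replace the channels one at a time.
\end{proof}

\subsection{Quadratic polynomials of random signs}

Let $f$ be a real polynomial of degree at most $2$ in independent uniform signs. The Bonami Lemma (\cite{Bon70}, see \cite[Theorem 9.21]{OD14}) states that $\norm{f}_{L^l}\le(l-1)\norm{f}_{L^2}$ for $l\ge2$. We need two standard consequences.

\begin{lemma}\label{lem:bonami}
We have $\Pr[|f|\ge\frac12\norm{f}_{L^2}]\ge1/144$. If $\norm{f}_{L^2}\le1$ and $0\le\eta\le1/11$, then $\norm{e^{\eta f}-1}_{L^2}\le11\eta$.
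\end{lemma}
\begin{proof}
The Paley--Zygmund inequality for $f^2$ bounds the probability from below by $(3/4)^2/3^4=1/144$. For the second claim,
\[
\norm{e^{\eta f}-1}_{L^2}\le\sum_{l\ge1}\frac{\eta^l\norm{f}_{L^{2l}}^l}{l!}\le\sum_{l\ge1}(2e\eta)^l\le11\eta.\qedhere
\]
\end{proof}

A \emph{sign matrix} is a symmetric $g\times g$ matrix with zero diagonal and all other entries $\pm1$. There is an absolute constant $C_0\ge1$ such that a uniformly random sign matrix $\theta$ satisfies
\begin{equation}\label{eq:opnorm}
\norm{\theta}_{\op}\le C_0\sqrt g
\end{equation}
with probability at least $0.99$ \cite[Corollary 4.4.8]{Ver18}.

\section{Learning and testing Ising models from erased samples}

In this section we prove the classical lower bound. We call an energy function
\[
E(x)=\mathrm{const}+\sum_{j<j'}J_{jj'}x_jx_{j'}+\sum_jh_jx_j,\qquad x\in\{\pm1\}^n,
\]
\emph{admissible} if $|J_{jj'}|\le1$ and $|h_j|\le n$. The large fields are removed in Section~\ref{sec:quantum}. The Gibbs distribution is $\mu_E\propto e^{-\beta E}$. We fix $q\in(0,1)$. An \emph{erased sample} $\tilde x$ is obtained from $x$ by replacing each coordinate independently by $*$ with probability $q$. If $x$ has law $\mu$, we write $\tilde\mu$ for the law of $\tilde x$.

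\subsection{Hiding the value of a linear form}

We first build a gadget whose ground states determine a sign. The sign is a linear function of the bits, but any few bits say little about it.

\begin{lemma}\label{lem:gadget}
For every integer $d\ge3$ there is $D=O(d^3)$ with the following property. For every integer $1\le R\le2^d$, there are a set $\cC\subseteq\{0,1\}^D$, a quadratic polynomial $G$ with integer coefficients of total absolute value $O(D)$, and a linear form $b$ with coefficients in $[-R,R]$, such that:
\begin{enumerate}[label=(\roman*)]
\item for $\ell\in\Z^D$ we have $G(\ell)\ge\sum_i\ell_i(\ell_i-1)\ge0$, and $G(\ell)=0$ if and only if $\ell\in\cC$;
\item for $c$ uniform in $\cC$, the value $b(c)$ is uniform in $\{\pm1\}$;
\item for $c$ uniform in $\cC$ and $T\subseteq[D]$ with $|T|\le d-2$, we have $\MI(b(c);c_T)\le2d^2/R^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
We describe a system of constraints, encode it in bits, and then bound the leakage.

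\textbf{Construction.} Let $Q=4^d$, and identify $\Z_Q$ with the integers in $[-Q/2,Q/2)$. The variables are signs $s_t$ for $t\in[d]$, elements $y_{t,i}\in\Z_Q$ for $t,i\in[d]$, and elements $z_{t,i}\in\Z_Q$ for $t\in[d]$, $i\in[d-1]$. Set $y_0=(1,0,\dots,0)$ and $z_{t,0}=z_{t,d}=0$. For $t,i\in[d]$, the \emph{cell} $(t,i)$ consists of the five quantities in the constraint
\begin{equation}\label{eq:cell}
y_{t,i}=s_ty_{t-1,i}+z_{t,i}-z_{t,i-1}\pmod Q.
\end{equation}
Cell $(d,i)$ also requires $|y_{d,i}|\le R$. Summing \eqref{eq:cell} over $i$ shows that row $t$ multiplies the sum of the $y$'s by $s_t$. Hence $\sum_iy_{d,i}\equiv s_1\cdots s_d\pmod Q$. Since $dR+1<Q$, the last row of every solution lies in
\[
\mathcal Y=\Big\{y\in\{-R,\dots,R\}^d:\ \sum_iy_i\in\{\pm1\}\text{ over }\Z\Big\}.
\]

Write each sign with one bit and each element of $\Z_Q$ with $2d$ bits. For each cell, take a circuit of $O(d)$ AND and NOT gates that checks its constraints. For $t=d$, let it also output, on separate wires, the binary digits of the positive and negative parts of $y_{d,i}$. Express a NOT gate as $u+u'=1$. Express an AND gate with inputs $u,v$ and output $u'$ as $u+v=2u'+u''$, with one extra bit $u''$. Require each check to output $1$. Finally, pad with bits required to be $0$, so that the number $D=O(d^3)$ of bits does not depend on $R$.

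We obtain $O(D)$ affine equations with bounded coefficients and at most four variables each. Their set $\cC$ of solutions in $\{0,1\}^D$ is in bijection with the set of solutions of the cell constraints. Each bit is a function of a single cell. Let $G$ be $\sum_i\ell_i(\ell_i-1)$ plus the sum of the squared residuals of the equations. This gives (i). Let $b$ be $\sum_iy_{d,i}$, written in terms of the digits of the positive and negative parts. Only digits of weight at most $R$ are needed.

\textbf{Leakage analysis.} Fix any row $t^*\in[d]$. We claim that every choice of $U=(s_t,z_t)_{t\ne t^*}$ and of $y_d\in\mathcal Y$ extends to exactly one solution. Indeed, \eqref{eq:cell} determines $y_1,\dots,y_{t^*-1}$ forwards from $y_0$, and $y_{d-1},\dots,y_{t^*}$ backwards from $y_d$. The sums of $y_{t^*-1}$ and of $y_{t^*}$ are both $\pm1$ modulo $Q$, so exactly one sign $s_{t^*}$ relates them. With that sign, the equations of row $t^*$ have a unique solution $z_{t^*}$.

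In a uniform solution, $y_d$ is therefore uniform in $\mathcal Y$ and independent of $U$. Since $\mathcal Y=-\mathcal Y$, this proves (ii). Both recursions work column by column, so a cell $(t,i)$ with $t\ne t^*$ is a function of $U$ and $y_{d,i}$.

Now let $|T|\le d-2$. The bits in $T$ are determined by at most $d-2$ cells, and these avoid some row $t^*$ and some two columns. So $c_T$ is a function of $U$ and of $d-2$ coordinates $y'$ of $y_d$. It follows that $\MI(b(c);c_T)\le\MI(b(c);y')$.

Put $L=2R+1$, and let $N_j(m)$ count the vectors in $\{-R,\dots,R\}^j$ with sum $m$. Grouping the values of $y'$ by their sum $m$, we get from \eqref{eq:sign} that
\[
\MI(b(c);y')\le\frac1{2N_d(1)}\sum_mN_{d-2}(m)\,\frac{\big(N_2(1-m)-N_2(-1-m)\big)^2}{N_2(1-m)+N_2(-1-m)},
\]
where the sum runs over $|m|\le L$. We have $N_2(m)=\max\{L-|m|,0\}$. So the last fraction vanishes at $m=0$ and is at most $4/(L+1-|m|)$ otherwise. Also $N_j(m)\le L^{j-1}$. The sequence $N_d$ is symmetric and unimodal, and it is supported on $2dR$ nonzero integers and $0$. Hence $N_d(1)\ge(L^d-L^{d-1})/(2dR)=L^{d-1}/d$. Altogether,
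\[
\MI(b(c);y')\le\frac{4d(1+\ln L)}{L^2}\le\frac{2d^2}{R^2},
\]
where we used $2R\le L\le2^{d+2}$ and $d\ge3$.
\end{proof}

\subsection{Masking with sparse random sums}

Next, we show that one random signed sum of spins stays smoothly distributed when many other such sums are revealed. We call a random matrix \emph{$\alpha$-sparse} if its entries are independent, equal to $1$ and to $-1$ with probability $\alpha/2$ each, and $0$ otherwise. The proof combines the Fourier argument for random projections of Kaufman \cite{Kau68} with a discrete form of Glaeser's inequality \cite{Gla63}.

\begin{lemma}\label{lem:mask}
Let $\alpha\le1/2$, $\alpha w\ge3$ and $(w+1)^r\le2^{w/20}$. Let $M$ be an $\alpha$-sparse $r\times w$ matrix, and let $x\in\{\pm1\}^w$ be uniform and independent of $M$. For every standard basis vector $e_i$, the laws of $(M,\frac12Mx)$ and $(M,\frac12Mx-e_i)$ satisfy
\[
\hel=O\Big(\frac{\ln(\alpha w)}{\alpha w}\Big).
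\]
\end{lemma}
\begin{proof}
Since $M$ is observed, we may replace $\frac12x$ by a uniform $v\in\{0,1\}^w$. Let $u$ be row $i$ of $M$, and let $M'$ consist of the other rows. Given $(M,M'v)$, the vector $v$ is uniform on the fibre $\mathcal F=\{v'\in\{0,1\}^w:M'v'=M'v\}$. Note that $\mathcal F$ is independent of $u$. Let $P$ be the conditional law of $\langle u,v\rangle$. Then
\[
\hel=\E\sum_{t\in\Z}\big(\sqrt{P(t)}-\sqrt{P(t+1)}\big)^2.
\]

For each $M'$ there are at most $(w+1)^r$ fibres, so $\Pr[|\mathcal F|<2^{0.9w}]\le2^{-w/20}$. A Hamming ball of radius $w/4$ has at most $2^{0.82w}$ points. Thus the Hamming distance $\Delta$ between two independent uniform points of $\mathcal F$ exceeds $w/4$, except with probability $2^{1-w/20}$.

Put $\sigma^2=\alpha w$, and let $\widehat P$ be the characteristic function of $P$. Averaging first over $u$, and using $1-\cos\xi\ge\xi^2/5$ for $|\xi|\le\pi$, we get
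\[
\E|\widehat P(\xi)|^2=\E\big(1-\alpha(1-\cos\xi)\big)^{\Delta}\le e^{-\sigma^2\xi^2/20}+2^{1-w/20}.
\]
Let $B=\max_t|P(t+1)-2P(t)+P(t-1)|$, which is positive. By Fourier inversion,
\[
\E B\le\frac1{2\pi}\int_{-\pi}^{\pi}\xi^2\,\E|\widehat P(\xi)|\,d\xi=O(\sigma^{-3}).
\]

We claim that $(\sqrt{P(t)}-\sqrt{P(t+1)})^2\le2B$ for every $t$. By reflection, we may assume that $\delta=P(t)-P(t+1)>0$. For $j=\lceil\delta/B\rceil$,
\[
0\le P(t+j)\le P(t)-j\delta+\binom j2B\le P(t)-\frac{\delta^2}{2B}.
\]
So $(\sqrt{P(t)}-\sqrt{P(t+1)})^2\le\delta^2/P(t)\le2B$, as claimed.

The terms with $|t|\le1+\sigma\ln\sigma^2$ therefore contribute $O(\sigma^{-2}\ln\sigma^2)$ to $\hel$. The remaining terms contribute at most $2\Pr[|\langle u,v\rangle|\ge\sigma\ln\sigma^2]$. This is $O(\sigma^{-2})$, because $\E e^{\pm\langle u,v\rangle/\sigma}\le(1+\alpha/\sigma^2)^w\le e$.
\end{proof}

\subsection{The hard instances}

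For the rest of this section, assume that $\eps\le\eps_0$ and $\min\{n,\beta\}\ge\lambda^C$, where $\eps_0$ is a sufficiently small constant and $C$ is a sufficiently large one. In particular, $\lambda$ is large. We write $\poly(\lambda)$ for a power of $\lambda$ whose exponent does not depend on $C$.

Let $d=\lceil2\lambda\rceil$, let $D$ be given by Lemma~\ref{lem:gadget}, and set
\begin{gather*}
\alpha=\frac1{\sqrt n},\qquad w=\Big\lfloor\frac{qn}{4D}\Big\rfloor,\qquad g=\Big\lfloor\frac{w}{40D\lambda}\Big\rfloor,\qquad r=gD,\\
\eta=20000\,\eps,\qquad K=\frac{\beta}{\lambda^{C_1}},\qquad R=\bigg\lfloor\Big(\frac{K\sqrt g}{6C_0D^2\eta}\Big)^{1/2}\bigg\rfloor.
\end{gather*}
The constant $C_1$ is fixed in the proof of Lemma~\ref{lem:good}(a), and $C$ is chosen after it. With these choices, $\alpha,w,r$ satisfy the hypotheses of Lemma~\ref{lem:mask}, and
\begin{equation}\label{eq:params}
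K\ge\lambda^4,\qquad\frac{n}{\poly(\lambda)}\le g\le\frac n{D^2},\qquad1\le R\le2^d,\qquad R^2\ge\frac{\beta\sqrt n}{\eps\poly(\lambda)}.
\end{equation}

Let $\cC,G,b$ be given by Lemma~\ref{lem:gadget} for this $R$. We split a vector $\ell\in\Z^r$ into $g$ blocks $\ell^1,\dots,\ell^g\in\Z^D$, one for each copy of the gadget. For a sign matrix $\theta$, define
\[
f_\theta(v)=\frac1g\sum_{a<a'}\theta_{aa'}v_av_{a'},\qquad
\Phi_\theta(\ell)=K\sum_{a=1}^gG(\ell^a)-\eta f_\theta\big(b(\ell^1),\dots,b(\ell^g)\big).
\]
We choose the instance by planting a solution, a device familiar from random constraint satisfaction \cite{AC08}.

\begin{algorithm}[H]
\caption{Sampling a hard instance}\label{alg:instance}
\begin{algorithmic}[1]
\State Independently draw an $\alpha$-sparse $r\times n$ matrix $M$, a uniform $x\in\{\pm1\}^n$, a uniform $c\in\cC^g\subseteq\{0,1\}^r$, and a uniform sign matrix $\theta$.
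\State Set $o=\frac12Mx-c$ and $\omega=(M,o)$.
\State For $x'\in\{\pm1\}^n$, define $\ell(x')=\frac12Mx'-o\in\Z^r$.
\State \Return the energy function $E_\theta(x')=\Phi_\theta(\ell(x'))/\beta$.
\end{algorithmic}
\end{algorithm}

The output depends only on $(\omega,\theta)$. Let $\cX=\{x':\ell(x')\in\cC^g\}$, and let $\pi_0$ be the uniform distribution on $\cX$. Given $\omega$, the planted vector $x$ has law $\pi_0$, and $c=\ell(x)$.

Write $b_a=b(c^a)$ and $\mathbf b=(b_1,\dots,b_g)$. Before conditioning on $\omega$, these are independent uniform signs. For fixed $\omega$, we also view $\mathbf b$ as a function on $\cX$. The distribution $\mu_{E_\theta}$ conditioned on $\cX$ is
\[
\pi_\theta=\frac{\psi_\theta(\mathbf b)}{Z_\theta}\,\pi_0,\qquad\text{where }\psi_\theta=e^{\eta f_\theta}\text{ and }Z_\theta=\E_{\pi_0}\psi_\theta(\mathbf b).
\]

We first bound what $\omega$ and an erased sample $\tilde x$ of $x$ reveal about $\mathbf b$.

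\begin{lemma}\label{lem:leak}
There is $\tau=\poly(\lambda)\,\eps/(\beta n)$ such that $\MI(\mathbf b;\omega)\le g\tau$ and, for every $S\subseteq[g]$ with $|S|\ge2$,
\[
\E[m_S^2]\le\tau^2,\qquad\text{where }m_S=\E\Big[\prod_{a\in S}b_a\,\Big|\,\omega,\tilde x\Big].
\]
\end{lemma}
\begin{proof}
Fix two gadgets $a\ne a'$. By the Chernoff bound, at least $qn/2\ge2Dw$ coordinates are erased, except with probability $e^{-qn/8}\le(\eps/(\beta n))^2$. Condition on any set of erased coordinates that is this large. The set is independent of $(M,x,c)$.

To each of the $2D$ rows $i$ that belong to $a$ or $a'$, assign its own group of $w$ erased coordinates, with the groups disjoint. Let $M^{(i)}$ and $x^{(i)}$ be the columns of $M$ and the entries of $x$ in group $i$. Reveal the following data to the observer:
\begin{itemize}
\item the columns of $M$ and the entries of $x$ outside the groups, and the blocks of $c$ other than $c^a$ and $c^{a'}$;
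\item for each of the $2D$ rows $i$, the pair $V_i=\big(M^{(i)},\frac12M^{(i)}x^{(i)}-c_ie_i\big)$.
\end{itemize}
These data determine $M$, $\tilde x$, and all signs other than $b_a$ and $b_{a'}$. They also determine $o$, by summation. The first item is independent of $(c^a,c^{a'},(V_i)_i)$. The $V_i$ are outputs of independent channels with inputs $c_i$. By Lemma~\ref{lem:mask}, each channel has $\hel\le p$, where $p=\poly(\lambda)/\sqrt n\le1/(4D)$.

Let $V^a$ collect the $D$ outputs of gadget $a$. The random set in Lemma~\ref{lem:probing} is nonempty with probability at most $Dp$. It has at least $d-1$ elements with probability at most $(Dp)^{d-1}\le Dp\,4^{2-d}\le16Dp/R^2$. Lemmas~\ref{lem:probing} and~\ref{lem:gadget}, together with \eqref{eq:params}, give
\[
\MI(b_a;V^a)\le\tau_0:=\frac{Dp\,(2d^2+16)}{R^2}\le\poly(\lambda)\frac{\eps}{\beta n}.
\]
The same bound holds for $a'$, and the pairs $(b_a,V^a)$ and $(b_{a'},V^{a'})$ are independent.

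Given $S$, choose $a,a'\in S$. The conditional mean of the product of the signs in $S$, given the revealed data, is $\pm\E[b_a|V^a]\,\E[b_{a'}|V^{a'}]$. By \eqref{eq:sign}, its mean square is at most $4\tau_0^2$. Jensen's inequality gives $\E[m_S^2]\le4\tau_0^2+e^{-qn/8}$.

Revealing $b_{a'}$ as well gives no further information on $b_a$. Hence
\[
\MI\big(b_a;\omega,(b_j)_{j\ne a}\big)\le\tau_0+e^{-qn/8}.
\]
By the chain rule, $\MI(\mathbf b;\omega)$ is at most the sum of these quantities over $a$.
\end{proof}

We can now collect the properties of a typical instance.

\begin{lemma}\label{lem:good}
With probability at least $0.9$ over $(\omega,\theta)$, all of the following hold.
\begin{enumerate}[label=(\alph*)]
\item The energy $E_\theta$ is admissible.
\item We have $1/2\le Z_\theta\le2$, and the law of $\mathbf b$ under $\pi_0$ is within $10^{-3}$ of uniform in $\norm{\cdot}_1$.
\item $\chi^2(\tilde\pi_\theta\|\tilde\pi_0)=O(\eta^2\tau^2)$.
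\item $\norm{\mu_{E_\theta}-\pi_\theta}_1\le e^{-K/5}$.
\end{enumerate}
\end{lemma}
\begin{proof}
We discard seven events, each of probability at most $0.01$.

\textbf{(a) Size of the coefficients.} Say that a gadget \emph{meets} column $j$ if one of its $D$ rows of $M$ is nonzero there. At least $d$ gadgets meet two given columns with probability at most $(gD^2\alpha^2)^d/d!\le1/d!$. Since $n^2\le e^d$, a union bound and the Chernoff bound give the following with probability at least $0.99$. Any two columns are met by fewer than $d$ common gadgets, and every row and column has at most $2\sqrt n$ nonzero entries. In particular, $|o_i|\le\sqrt n+1$ for all $i$.

Expand $\sum_aG(\ell^a(x'))$ in the spins $x'_j$. A gadget contributes $O(D)$ to a coupling, and only if it meets both columns. It contributes $O(D\sqrt n)$ to a field, and only if it meets that column. So this sum has couplings $O(Dd)$ and fields $O(Dn)$.

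For the second term of $\Phi_\theta$, write
\[
\big(b(\ell^a(x'))\big)_{a\in[g]}=R\Big(v_0+\sum_{j=1}^nx'_jv_j\Big),
\]
where $\norm{v_j}\le2Dn^{1/4}$ for $j\ge1$, and $\norm{v_0}\le2Dn$. Up to sign, the couplings of that term are $(\eta R^2/g)\,v_j^{\mathsf T}\theta v_{j'}$ and its fields are $(\eta R^2/g)\,v_j^{\mathsf T}\theta v_0$. The vectors $v_j$ are independent of $\theta$. By Hoeffding's inequality, the bound $|v_j^{\mathsf T}\theta v_{j'}|\le\lambda\norm{v_j}\norm{v_{j'}}$ fails with probability at most $2e^{-\lambda^2/4}$. It therefore holds for all $0\le j<j'\le n$ with probability at least $0.99$.

Now $\eta R^2/g\le K/\sqrt g$ and $g\ge n/\poly(\lambda)$. So $\beta E_\theta$ has couplings at most $K\poly(\lambda)$ and fields at most $Kn\poly(\lambda)$ in absolute value. These two powers of $\lambda$ do not depend on $K$ or $R$. We take $C_1$ to be the larger exponent.

\textbf{(b) Normalization.} Under uniform signs, $\norm{f_\theta}_{L^2}\le1$. For fixed $\theta$ we have $Z_\theta=\E[\psi_\theta(\mathbf b)|\omega]$, so Lemma~\ref{lem:bonami} gives $\E|Z_\theta-1|\le11\eta$. By Pinsker's inequality and Lemma~\ref{lem:leak}, the expected distance from uniform of the law of $\mathbf b$ given $\omega$ is at most $\sqrt{2g\tau}\le\sqrt{\poly(\lambda)/\beta}$. Both bounds can be made smaller than any constant. Apply Markov's inequality to each.

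\textbf{(c) Information in one sample.} Expand $\psi_\theta(\mathbf b)=\sum_S\widehat\psi_\theta(S)\prod_{a\in S}b_a$. The function $\psi_\theta$ is even, so only sets of even size occur. The likelihood ratio of an erased sample is
\[
\frac{\tilde\pi_\theta(\tilde x)}{\tilde\pi_0(\tilde x)}=\frac{\E[\psi_\theta(\mathbf b)|\omega,\tilde x]}{Z_\theta}=\frac{\widehat\psi_\theta(\emptyset)+\Delta_\theta}{Z_\theta},\qquad\Delta_\theta=\sum_{|S|\ge2}\widehat\psi_\theta(S)\,m_S.
\]
The divergence is the variance of this ratio under $\tilde\pi_0$. Whenever (b) holds, it is thus at most $4\,\E[\Delta_\theta^2|\omega,\theta]$.

For any signs $s_1,\dots,s_g$, the map $\theta_{aa'}\mapsto s_as_{a'}\theta_{aa'}$ preserves the law of $\theta$ and multiplies $\widehat\psi_\theta(S)$ by $\prod_{a\in S}s_a$. Hence $\E_\theta[\widehat\psi_\theta(S)\widehat\psi_\theta(S')]=0$ for $S\ne S'$. The $m_S$ are independent of $\theta$, so Parseval's identity and Lemmas~\ref{lem:bonami} and~\ref{lem:leak} give
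\[
\E[\Delta_\theta^2]=\sum_{|S|\ge2}\E\big[\widehat\psi_\theta(S)^2\big]\,\E[m_S^2]\le121\,\eta^2\tau^2.
\]
Markov's inequality proves (c).

\textbf{(d) Weight of the excited states.} Discard the event that \eqref{eq:opnorm} fails, and fix $\theta$. Let $W(\ell)=e^{-\Phi_\theta(\ell)}$ for $\ell\in\Z^r\setminus\cC^g$, and let $W=0$ on $\cC^g$. Given $M$, an offset $o$ has probability $|\cX|/(2^n|\cC|^g)$, where $\cX$ is the set defined by $(M,o)$. Summing over $o$ for each fixed $x'$ gives
\begin{equation}\label{eq:planted}
\E\Big[\frac1{|\cX|}\sum_{x'}W(\ell(x'))\Big]\le\frac1{|\cC|^g}\sum_{\ell\in\Z^r}W(\ell).
\end{equation}

To bound the right-hand side, fix the nonempty set $A$ of gadgets with $\ell^a\notin\cC$, and fix these blocks. Put $\Gamma=\sum_{a\in A}G(\ell^a)$. Let $v\in\mathbb R^g$ have entries $b(\ell^a)$ on $A$ and $0$ elsewhere. We have $t^2\le1+2t(t-1)$ for all $t$, and $G(\ell^a)\ge1$ for $a\in A$. Therefore
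\[
\norm{v}^2\le DR^2\sum_{a\in A}\norm{\ell^a}^2\le DR^2\sum_{a\in A}\big(D+2G(\ell^a)\big)\le3D^2R^2\,\Gamma.
\]

Now average over the other blocks, which range over $\cC$. Their values of $b$ form a vector $u$ of independent uniform signs outside $A$, extended by $0$ on $A$. We have $f_\theta(u+v)=f_\theta(u)+u^{\mathsf T}\theta v/g+f_\theta(v)$. By Cauchy--Schwarz, Lemma~\ref{lem:bonami} and $\cosh t\le e^{t^2/2}$,
\[
\E_ue^{\eta f_\theta(u+v)}\le2\exp\Big(\frac{\eta^2\norm{\theta v}^2}{g^2}+\frac{\eta\,|v^{\mathsf T}\theta v|}{2g}\Big)\le2\exp\Big(\frac{C_0\eta\norm{v}^2}{\sqrt g}\Big)\le2e^{K\Gamma/2}.
\]
The second step uses \eqref{eq:opnorm} and $C_0\eta\le1/2$. The third uses the definition of $R$.

The right-hand side of \eqref{eq:planted} is thus at most $2((1+\zeta)^g-1)$, where
\[
\zeta=\sum_{\ell\in\Z^D\setminus\cC}e^{-KG(\ell)/2}\le e^{1-K/2}\Big(\sum_{t\in\Z}e^{-t(t-1)}\Big)^D\le e^{1-K/2}\,3^D.
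\]
Since $K\ge\lambda^4$ and $D=O(\lambda^3)$, the expectation in \eqref{eq:planted} is at most $e^{-K/4}$. The total Boltzmann weight of $\cX$ is $|\cX|Z_\theta$. By Markov's inequality and (b), we get
\[
\norm{\mu_{E_\theta}-\pi_\theta}_1=2\big(1-\mu_{E_\theta}(\cX)\big)\le400\,e^{-K/4}\le e^{-K/5}.\qedhere
\]
\end{proof}

\subsection{The lower bound}

It remains to check that different sign matrices give distant distributions.

\begin{lemma}\label{lem:separation}
Fix $\omega$. Suppose that $\theta$ and $\theta'$ both satisfy Lemma~\ref{lem:good}(b), and that they differ in at least a quarter of the $\binom g2$ entries above the diagonal. Then $\norm{\pi_\theta-\pi_{\theta'}}_1\ge3\eps$.
\end{lemma}
\begin{proof}
The log-likelihood ratio $F=\eta(f_\theta-f_{\theta'})-\ln(Z_\theta/Z_{\theta'})$ is a polynomial of degree $2$ in $\mathbf b$. Under uniform signs, $\norm{F}_{L^2}^2\ge\eta^2\binom g2/g^2\ge\eta^2/4$. By Lemma~\ref{lem:bonami}, $|F|\ge\eta/4$ with probability at least $1/144$, while $\psi_{\theta'}<1/2$ with probability at most $484\eta^2$.

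By (b), the event that $|F|\ge\eta/4$ and $\psi_{\theta'}/Z_{\theta'}\ge1/4$ has $\pi_0$-probability at least $1/144-484\eta^2-10^{-3}\ge1/200$. On this event $|e^F-1|\ge\eta/8$. Hence
\[
\norm{\pi_\theta-\pi_{\theta'}}_1=\E_{\pi_0}\Big[\frac{\psi_{\theta'}}{Z_{\theta'}}\,|e^F-1|\Big]\ge\frac{\eta}{6400}\ge3\eps.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:classical}
For every $q\in(0,1)$ there are $C,\eps_0>0$ such that the following holds whenever $0<\eps\le\eps_0$, $\beta\ge1$ and $\min\{n,\beta\}\ge\lambda^C$.
\begin{enumerate}[label=(\roman*)]
\item An algorithm that, for every admissible $E$, learns $\mu_E$ to error $\eps$ in $\norm{\cdot}_1$ with probability at least $2/3$ needs at least $n^4\beta^2/(\eps^4\lambda^C)$ erased samples.
\item There are admissible $E,E'$ with $\norm{\mu_E-\mu_{E'}}_1\ge\eps$ such that distinguishing $\mu_E$ from $\mu_{E'}$ needs at least $n^2\beta^2/(\eps^4\lambda^C)$ erased samples.
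\end{enumerate}
\end{theorem}
\begin{proof}
We first choose the family and then count samples.

\textbf{Packing.} Fix $\omega$ such that at least a $0.9$ fraction of the sign matrices satisfy the conclusions of Lemma~\ref{lem:good}. Put $m=\binom g2$. By Hoeffding's inequality, a Hamming ball of radius $m/4$ contains at most an $e^{-m/8}$ fraction of all sign matrices. A greedy choice gives a set $\Theta$ of at least $0.9\,e^{m/8}$ good matrices at pairwise distance at least $m/4$. By Lemmas~\ref{lem:good}(d) and~\ref{lem:separation}, the distributions $\mu_{E_\theta}$ with $\theta\in\Theta$ are pairwise more than $2\eps$ apart. Moreover,
\[
\gamma:=\max_{\theta\in\Theta}\chi^2(\tilde\pi_\theta\|\tilde\pi_0)\le\poly(\lambda)\frac{\eps^4}{\beta^2n^2}.
\]

\textbf{Complexity analysis.} We may assume that the number of samples is $N\le e^{4\lambda}$. Replacing $\mu_{E_\theta}$ by $\pi_\theta$ then changes the probability of any event by at most $Ne^{-K/5}\le0.01$.

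A learner as in (i) thus identifies $\theta\in\Theta$ from $N$ samples of $\tilde\pi_\theta$ with probability at least $0.6$. By \eqref{eq:fano}, $N=\Omega(g^2/\gamma)$, and (i) follows from \eqref{eq:params}.

For (ii), take any two distinct $\theta,\theta'\in\Theta$. Pinsker's inequality and the triangle inequality give $\|\tilde\pi_\theta^{\otimes N}-\tilde\pi_{\theta'}^{\otimes N}\|_1\le2\sqrt{2N\gamma}$. So distinguishing them requires $N=\Omega(1/\gamma)$.
\end{proof}

\section{Lower bounds for quantum Gibbs states}\label{sec:quantum}

\subsection{From Ising models to local Hamiltonians}

We encode each spin in $\kappa\in\{1,2\}$ qubits, using two states $\sigma_+,\sigma_-$ with orthogonal supports.
\begin{itemize}
\item For $\kappa=1$, let $W$ be a single-qubit observable with eigenvalues $1$ and $-1$, and let $\sigma_\pm=(I\pm W)/2$.
\item For $\kappa=2$, let $F$ be the swap of two qubits, and let $\sigma_+=(I+F)/6$ and $\sigma_-=(I-F)/2$. In this case we put $W=F-I/2=(XX+YY+ZZ)/2$.
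\end{itemize}
The next lemma adds a register of frozen qubits. They supply the large fields of an admissible energy, and they convert spare locality into a lower effective temperature.

\begin{lemma}\label{lem:embedding}
Let $k\ge2\kappa$ and $\nu=\lfloor n/3\rfloor$. There is a constant $c_1\in(0,1]$, depending only on $k$, such that the following holds for all large $n$. Suppose that $\beta\ge1$ and $\beta':=c_1\beta\nu^{k-2\kappa}\ge1$. Let $E$ be an admissible energy on $\nu$ spins, and let $\mu_E$ be its Gibbs distribution at inverse temperature $\beta'$. Then there is $H\in\mathcal H_{n,k}$ with
\[
\Big\|\rho_H(\beta)-\sum_x\mu_E(x)\,\sigma_{x_1}\otimes\dots\otimes\sigma_{x_\nu}\otimes\varrho\Big\|_{\tr}\le e^{-\Omega(n)},
\]
where $\varrho$ is a product state that does not depend on $E$.
\end{lemma}
\begin{proof}
We define $H$, and then show that the extra register is frozen.

\textbf{Construction.} For $\kappa=1$, consider the operator $E(W_1,\dots,W_\nu)$. For $\kappa=2$, consider $E(F_1,\dots,F_\nu)+\frac{\ln3}{2\beta'}\sum_jF_j$, whose last term compensates for the dimensions $3$ and $1$ of the eigenspaces of $F$. In both cases the Gibbs state at inverse temperature $\beta'$ is exactly $\sum_x\mu_E(x)\bigotimes_j\sigma_{x_j}$. Up to a constant, the operator is $H_2+H_1$, where
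\[
H_2=\sum_{j<j'}J_{jj'}W_jW_{j'},\qquad H_1=\sum_jh'_jW_j,\qquad|h'_j|\le2\nu.
\]
In particular, $\norm{H_2}_{\op}+\norm{H_1}_{\op}\le5\nu^2$.

Take $\nu$ further qubits, with Pauli operators $Z_1,\dots,Z_\nu$, and leave any remaining qubits idle. Let $A_j$ be the average of $\prod_{i\in T}Z_i$ over all $T\subseteq[\nu]$ of size $j$, with $A_0=I$. Put $l=k-2\kappa$. Let $m=k$ if $\kappa=1$, and let $m$ be the odd element of $\{k-1,k\}$ if $\kappa=2$. In both cases $l+2\le m\le k$. Define
\[
H=c_1\nu^l\,(H_2\otimes A_l+H_1\otimes A_{l+1})+c_2\nu^{l+2}(I-A_m)+\sum_{i=1}^\nu\frac{I-Z_i}2.
\]
This Hamiltonian is $k$-local. Its four summands have no non-identity Pauli string in common, and the coefficients of $A_j$ are $O(\nu^{-j})$. Hence $H\in\mathcal H_{n,k}$ for all sufficiently small constants $c_1,c_2>0$.

\textbf{Correctness analysis.} The operator $H$ is block diagonal in the basis $z\in\{\pm1\}^\nu$ of the extra register. The block $z=(1,\dots,1)$ is $c_1\nu^l(H_2+H_1)$, and it gives the desired state. It suffices to show that the other blocks have total relative weight $e^{-\Omega(\nu)}$.

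Let $z$ have $i$ minus signs. Put $i'=i$ if $m$ is odd, and $i'=\min\{i,\nu-i\}$ if $m$ is even. The number $(1-A_j(z))/2$ is the probability that a random set of size $j$ contains an odd number of minus signs. Therefore
\[
0\le1-A_j(z)\le\frac{2ji}{\nu},\qquad1-A_m(z)\ge\frac{c_3i'}{\nu},
\]
for a constant $c_3>0$. For the second bound when $i\le\nu/2$, count the sets with exactly one minus sign. When $i>\nu/2$, count the sets with only minus signs if $m$ is odd, and use $A_m(-z)=A_m(z)$ if $m$ is even.

In block $z$, the part of $H$ proportional to $c_1$ is thus within $10kc_1\nu^{l+1}i$ of $c_1\nu^l(H_2+H_1)$ in operator norm. If $m$ is even, then $\kappa=1$ and $l$ is even. In that case it is also within $10kc_1\nu^{l+1}(\nu-i)$ of $c_1\nu^l(H_2-H_1)$. Flipping all spins shows that $H_2-H_1$ then has the same spectrum as $H_2+H_1$.

Take $c_1\le c_2c_3/(20k)$. By Weyl's inequality, the partition function of block $z$, divided by that of the block $(1,\dots,1)$, is at most
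\[
\exp\big(-\beta(\tfrac12c_2c_3\nu^{l+1}i'+i)\big).
\]
For each $i'\ge1$ there are at most $2\nu^{i'}$ strings $z$. The only other possible block has $i'=0$ and $i=\nu$. The sum of all these ratios is $e^{-\Omega(\nu)}$.
\end{proof}

\subsection{Pauli measurements and noisy measurements}

We now prove Results~\ref{res:learning} and~\ref{res:certification}.

\begin{theorem}\label{thm:pauli}
For every $k\ge2$ and $q\in(0,1)$ there are $C,\eps_0>0$ with the following property. Let $0<\eps\le\eps_0$, $\beta\ge1$ and $\min\{n,\beta n^{k-2}\}\ge\lambda^C$. Then, both for Pauli measurements and for $q$-noisy measurements:
\begin{enumerate}[label=(\roman*)]
\item $\eps$-learning the Gibbs states of $\mathcal H_{n,k}$ needs at least $n^{2k}\beta^2/(\eps^4\lambda^C)$ copies;
\item there are $H,H_0\in\mathcal H_{n,k}$ with $\norm{\rho_H(\beta)-\rho_{H_0}(\beta)}_{\tr}\ge\eps$ such that distinguishing the two states needs at least $n^{2k-2}\beta^2/(\eps^4\lambda^C)$ copies.
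\end{enumerate}
\end{theorem}
\begin{proof}
Use Lemma~\ref{lem:embedding} with $\kappa=1$ and $W=(X+Y+Z)/\sqrt3$. We call $\sum_x\mu_E(x)\bigotimes_j\sigma_{x_j}\otimes\varrho$ the \emph{ideal state}.

\textbf{Simulation.} We simulate each copy of the ideal state with one erased sample of $\mu_E$. Measuring $\sigma_{x_j}$ in any Pauli basis gives a sign with mean $x_j/\sqrt3$. So take the erasure probability to be $1-1/\sqrt3$. When the algorithm measures qubit $j$, answer $x_j$ if it is visible, and a fresh uniform sign otherwise. The answers have the correct joint law however the bases are chosen.

For $q$-noisy measurements, take the erasure probability to be $q$. Prepare $\sigma_{x_j}$ if $x_j$ is visible, and $I/2$ otherwise. In both models the known state $\varrho$ requires no samples.

\textbf{Complexity analysis.} We may assume that the number of copies is $N\le e^{2k\lambda}$. The error $e^{-\Omega(n)}$ in Lemma~\ref{lem:embedding} is then at most $\min\{\eps/2,10^{-3}/N\}$. By repeating the algorithm a constant number of times, we may assume that it succeeds with probability at least $0.9$. For learning, we do this by returning an estimate that is within $2\eps$ of more than half of the estimates, which has error at most $3\eps$. The repeated algorithm succeeds with probability at least $2/3$ on the ideal states, since its total simulation error is $O(N)e^{-\Omega(n)}$.

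The states $\sigma_\pm$ have orthogonal supports. So the trace norm of the difference of two ideal states equals $\norm{\mu_E-\mu_{E'}}_1$. Also, from an estimate of the state we obtain an estimate of $\mu_E$, with no larger error, by computing the outcome distribution of measuring $W_1,\dots,W_\nu$.

Now apply Theorem~\ref{thm:classical} with parameters $(\nu,\beta',4\eps)$. Its hypotheses hold for large $C$, because $\ln(\nu\beta'/(4\eps))\le k\lambda$. Since $\nu=\Theta(n)$ and $\beta'=\Theta(\beta n^{k-2})$, the two bounds of that theorem give (i) and (ii).
\end{proof}

\begin{remark}\label{rem:classical}
With $k=2$, $\kappa=1$ and $W=Z$, Lemma~\ref{lem:embedding} produces a classical Ising Hamiltonian whose couplings and fields lie in $[-1,1]$. Its erased samples can be simulated from those of $\mu_E$, up to error $e^{-\Omega(n)}$. The same reduction then gives the lower bound in Result~\ref{res:classical}. For the upper bound, note that for a diagonal state the learner of \cite{BCE25} needs only the expectations of $x_j$ and $x_jx_{j'}$. Erasures increase the cost of estimating these by a constant factor.
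\end{remark}

The analysis of \cite{BCE25} shows that any two Gibbs states $\rho,\rho'$ of $\mathcal H_{n,k}$ satisfy
\[
\norm{\rho-\rho'}_{\tr}^2\le400\,\beta n^k\max_{|P|\le k}|\Tr[P(\rho-\rho')]|.
\]
Theorem~\ref{thm:pauli} implies that this is tight up to logarithmic factors.

\begin{corollary}\label{cor:marginals}
Under the assumptions of Theorem~\ref{thm:pauli}, there are Gibbs states $\rho,\rho'$ of $\mathcal H_{n,k}$ with $\norm{\rho-\rho'}_{\tr}>\eps$ and $\max_{|P|\le k}|\Tr[P(\rho-\rho')]|=\widetilde O(\eps^2/(\beta n^k))$.
\end{corollary}
\begin{proof}
Suppose that no pair at distance greater than $\eps$ has all these differences at most $\delta$, where $\delta\le2$. Random Pauli measurements on $O(\log n/\delta^2)$ copies estimate all the expectations to within $\delta/2$, with probability at least $2/3$ \cite{HKP20}. Any Gibbs state of the class that agrees with the estimates to within $\delta/2$ is then $\eps$-close to the true state. Theorem~\ref{thm:pauli}(i) forces $\delta=\widetilde O(\eps^2/(\beta n^k))$.
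\end{proof}

\subsection{Separable measurements}

Finally, we prove Result~\ref{res:separable}.

\begin{theorem}\label{thm:separable}
For every $k\ge4$ there are $C,\eps_0>0$ with the following property. Let $0<\eps\le\eps_0$, $\beta\ge1$ and $\min\{n,\beta n^{k-4}\}\ge\lambda^C$. With separable measurements, $\eps$-learning the Gibbs states of $\mathcal H_{n,k}$ needs at least $n^{2k-4}\beta^2/(\eps^4\lambda^C)$ copies. Moreover, there are two such states, at least $\eps$ apart in trace norm, that need at least $n^{2k-6}\beta^2/(\eps^4\lambda^C)$ copies to distinguish.
\end{theorem}
\begin{proof}
Use Lemma~\ref{lem:embedding} with $\kappa=2$.

\textbf{Simulation.} Define the two-qubit operators $T_+=F/2$ and $T_-=T_*=\sigma_-$. They have trace $1$, and
\[
\sigma_x=\tfrac23\,T_x+\tfrac13\,T_*\qquad\text{for }x\in\{\pm1\}.
\]
The operator $T_+$ is not a state. However, all three operators are nonnegative on product vectors, since $\langle\phi\otimes\phi'|F|\phi\otimes\phi'\rangle=|\langle\phi|\phi'\rangle|^2$.

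Draw $N$ erased samples of $\mu_E$ with erasure probability $1/3$. Let $T$ be the tensor product over these samples of $T_{\tilde x_1}\otimes\dots\otimes T_{\tilde x_\nu}\otimes\varrho$. For a separable POVM $\{\Pi_y\}$, the numbers $\Tr[\Pi_yT]$ are nonnegative and sum to $1$. A classical algorithm can therefore draw $y$ with these probabilities. The expectation of $T$ is the $N$-fold tensor power of the ideal state, so $y$ has the law of the true measurement outcome on that state.

\textbf{Complexity analysis.} Argue as in the proof of Theorem~\ref{thm:pauli}, now with $\beta'=\Theta(\beta n^{k-4})$.
\end{proof}

\begin{remark}\label{rem:limit}
Our argument does not give Theorem~\ref{thm:separable} for $k=2$ or $k=3$. A coupling between two encoded spins acts on $2\kappa$ qubits, so these cases force $\kappa=1$. Measuring $W$ on each qubit then returns a sample of $\mu_E$ with no erasures, and $O(n^2/\eps^2)$ such samples suffice \cite{DMR20}.
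\end{remark}

\end{document}
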